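# Mode Capacity of Finite-Horizon Diffusion Policies for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning with a diffusion policy, as in the DIPO algorithm of Yang et al. (2023), alternates between improving sampled actions and refitting a diffusion model to them. We study this loop with infinite data, exact scores and exact integration. The only remaining error is that the reverse process starts from a Gaussian at a finite horizon $T$. This error is exponentially small in each round, yet it limits how many modes the policy can keep.

Suppose that the improvement steps die out and that the policy concentrates on a generic finite subset of the action cube $(-1,1)^p$. For every sufficiently large $T$, at most $p(p+3)/2$ modes survive, and this number is attained. For a fixed critic and a compactly supported initial policy inside the basins of nondegenerate modes, we identify the limit of DIPO. It depends only on $T$ and on where the modes are. For about $\zeta p^{3/2}$ uniformly random modes and $T\ge3\log p$, the fraction kept by this limit converges to an explicit function of $\zeta$, which decreases from 1 to 0. Finally, horizons $T_n\ge\frac12\log p+C$ preserve all modes of every fixed critic on the cube if and only if $\sum_n e^{-2T_n}<\infty$.

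## 1 Introduction

Diffusion policies are used in reinforcement learning (RL) because they can spread probability over several good actions. Yang et al. (2023) support this view with a finite-time theorem. It bounds the KL divergence from a diffusion policy to its target by three terms, due to Gaussian initialization, discretization and score estimation. Their algorithm DIPO moves sampled actions along the gradient of the critic, refits the diffusion model, and repeats.

That theorem concerns one fit, whereas DIPO fits its own output again and again. Can the guarantee be extended to the whole run? How many modes can the policy keep? Which ones does it keep? We answer these questions when only the first of the three errors is present.

### 1.1 Our Main Work

**A Sharp Mode Capacity.** For a generic finite set of modes and large $T$, the number that survive is governed by the degree to which those points can reproduce Gaussian moments (Theorem 1). In the action cube it is at most $p(p+3)/2$, with equality on an open set of configurations. The cube bound holds for any improvement rule whose steps die out as the policy concentrates on those modes (Theorem 3).

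**A Transition at $p^{3/2}$ Random Modes.** Uniformly random modes are lost well before the quadratic bound is reached. For $T\ge3\log p$, Theorem 2 gives the exact limiting fraction that survives out of $\zeta p^{3/2}$ such modes.

**The Limit of DIPO.** For a fixed critic satisfying Assumption 1, DIPO forgets the initial weights of its modes, even with an accumulating replay buffer (Theorem 4). For large $T$, the worst-case number of rounds before a constant share of mass changes modes has order $e^{2T}/p$ (Theorem 5). Thus no fixed horizon keeps DIPO uniformly close to the loop with perfect refitting.

### 1.2 Paper Organization

Section 2 defines the loop, and Section 3 finds the objective that refitting decreases. Section 4 counts the surviving modes. Section 5 treats DIPO. Sections 6 and 7 give related work and examples. The theorems are proved in the appendices.

## 2 Reinforcement Learning with Diffusion Policy

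We fix a state of a Markov decision process (MDP) and omit it from the notation. A policy is a probability measure on $\mathbb R^p$. All policies in a run are supported in a common ball. Convergence of policies means weak convergence, or equivalently convergence in the Wasserstein distance $W_1$.

Write $\gamma=\mathcal N(0,I)$, $\alpha=e^{-T}$ and $\sigma^2=1-\alpha^2$. The forward process $d\bar a_t=-\bar a_t\,dt+\sqrt2\,dw_t$ sends an action $a$ to $\mathcal N(\alpha a,\sigma^2I)$ at time $T$. For a target $\mu$, let $R_T\mu$ be the output law of the exact reverse process, run with the exact scores of $\mu$ and started from $\gamma$.

For a critic $Q$ and a step size $\eta$, the action gradient is the map $\Psi(a)=a+\eta\nabla Q(a)$. Starting from $\rho_0=\pi_0$, we study

$$
\mu_n=\Psi_\#\rho_n,\qquad \pi_{n+1}=R_T\mu_n,\qquad \rho_{n+1}=(1-\beta_n)\mu_n+\beta_n\pi_{n+1}. \tag{1}
$$

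Here $\pi_n$ is the policy, $\rho_n$ is the law of the stored actions, and $\beta_n\in[0,1]$ is the share of fresh samples. The choice $\beta_n=1$ is the population version of Algorithm 2 of Yang et al. The choice $\beta_n=1/(n+2)$ describes a buffer that discards nothing. In a bandit, the exact critic is the reward up to an additive constant, so $\Psi$ is the same in every round.

## 3 Motivation: A View from Deconvolution

A perfect refit would leave the mass in each basin of $Q$ unchanged. The refit $R_T$ instead decreases an objective of its own. Let

$$
K_a(y)=\sigma^{-p}\exp\Big(\frac{2\alpha\langle a,y\rangle-\alpha^2|a|^2-\alpha^2|y|^2}{2\sigma^2}\Big)
$$

be the density of $\mathcal N(\alpha a,\sigma^2I)$ with respect to $\gamma$, and define

$$
f_\mu=\int K_a\,\mu(da),\qquad D_\mu(a)=\mathbb E_\gamma\frac{K_a}{f_\mu},\qquad F(\mu)=-\mathbb E_\gamma\log f_\mu .
$$

Thus $F(\mu)=\mathrm{KL}(\gamma\,\|\,f_\mu\gamma)$ measures the initialization mismatch.

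**Proposition 1.** *Let $T>0$.*

*(a) $R_T\mu=D_\mu\,\mu$, and $F(\mu)-F(R_T\mu)\ge\mathrm{KL}(R_T\mu\|\mu)$.*

*(b) Among policies on a finite set $M$, the functional $F$ has a unique minimizer $\mu^\star_{M,T}$. It is characterized by $D_\mu\le1$ on $M$, with equality on the support of $\mu$.*

*(c) The fixed points of $R_T$ supported in $M$ are the policies $\mu^\star_{S,T}$ with $\emptyset\ne S\subseteq M$.*

Part (a) identifies a refit with one step of the classical Richardson–Lucy (EM) iteration, with $\gamma$ in the role of the data. Repeated refitting therefore tries to deconvolve a Gaussian using only the available modes. We say that a point of $M$ **survives** if $\mu^\star_{M,T}$ gives it positive mass.

## 4 Mode Capacity of Diffusion Policy

### 4.1 Generic Modes

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^p$, and let $N_k=\binom{p+k}{k}$ be its dimension.

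A finite set $M$ is **generic** if, for every $k$, any $N_k$ or fewer of the measures $\gamma$ and $\delta_a$ ($a\in M$) are linearly independent as functionals on $\mathcal P_k$. Generic $m$-tuples form an open set of full Lebesgue measure (Appendix C).

The **Gaussian degree** $k(M)$ is the largest $k$ such that some policy on $M$ agrees with $\gamma$ on $\mathcal P_k$. It is finite, as the polynomial $\prod_{b\in M}|a-b|^2$ shows.

**Theorem 1 (Mode Capacity).** *Let $M$ be generic and $k=k(M)$. There is $T_0(M)$ such that, for every finite $T\ge T_0(M)$,*

$$
\binom{p+k}{k}\ \le\ |\operatorname{supp}\mu^\star_{M,T}|\ <\ \binom{p+k+1}{k+1}.
$$

*In particular, if $M\subset(-1,1)^p$, then at most $p(p+3)/2$ modes survive. Conversely, for every $m\ge p(p+3)/2$ there is a nonempty open set of $m$-point configurations in the cube for each of which exactly $p(p+3)/2$ modes survive for all large $T$.*

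The upper bound in the cube does not depend on how many modes there are. If the origin is outside their convex hull, then $k=0$ and at most $p$ survive.

### 4.2 Random Modes

The threshold $T_0(M)$ above is not explicit. For random modes, a logarithmic horizon suffices for a precise answer. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 2 (Transition at $p^{3/2}$).** *Let $M$ consist of $m$ independent uniform points of $[-1,1]^p$. Let $p\to\infty$ with $m/p^{3/2}\to\zeta\in(0,\infty)$ and $3\log p\le T<\infty$. Let $\tau$ be the unique solution of*

$$
\tau\Phi(\tau)+\varphi(\tau)=\frac{\sqrt5}{4\zeta}.
$$

*Then $|\operatorname{supp}\mu^\star_{M,T}|/m\to\Phi(\tau)$ in probability. Up to $o_{\mathbb P}(m)$ exceptions, the survivors are the modes with $|a|^2>p/3-\tau\sqrt{4p/45}$.*

The fraction tends to 1 as $\zeta\to0$ and to 0 as $\zeta\to\infty$. It equals one half at $\zeta=\sqrt{10\pi}/4\approx1.40$.

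The exponent comes from two competing effects. Matching the Gaussian covariance favors actions of large squared norm, and squared norms fluctuate by order $\sqrt p$. It also penalizes a mode of weight $1/m$ by order $p^2/m$. These effects balance at $m\asymp p^{3/2}$.

### 4.3 Arbitrary Policy Improvement

**Theorem 3.** *Let $M$ be finite and $T>0$. Let $\mu_n$ be any policies in a common ball, and put $\pi_{n+1}=R_T\mu_n$. Suppose that*

$$
W_1(\mu_n,\pi_n)\to0\qquad\text{and}\qquad\int\operatorname{dist}(a,M)\,\mu_n(da)\to0 .
$$

*Then $\pi_n\to\mu^\star_{S,T}$ for some $S\subseteq M$. If $M\subset(-1,1)^p$ is generic and $T$ exceeds a threshold depending only on $M$, the limit has at most $p(p+3)/2$ atoms.*

Here $\mu_n$ is the improved version of $\pi_n$. It may come from any rule and any sequence of critics. To keep more modes of $M$, the rule must go on moving mass forever.

## 5 DIPO: Long-Run Behavior of the Action Gradient

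### 5.1 The Limiting Policy

**Assumption 1.** One of the following holds.

- **(W)** The support of $\pi_0$ is compact. On it, $|\Psi^n(x)-x_\infty|\le C\theta^n$ uniformly for some $\theta<1$, and the limits $x_\infty$ range over a finite set. The horizon $T>0$ is arbitrary.
- **(D)** The critic is $C^2$ on $\mathbb R^p$, with $\eta\|\nabla^2Q\|\le\frac12$. The policy $\pi_0$ has a bounded density on a compact set $\mathcal A$ with $\Psi(\mathcal A)\subseteq\mathcal A$. All critical points in $\mathcal A$ are nondegenerate. The horizon exceeds a threshold depending on $Q$, $\eta$ and $\mathcal A$.

Case (W) covers small steps from a policy supported inside the basins of nondegenerate maxima. Case (D) also allows mass near saddle points and basin boundaries. In both cases, let $M$ be the set of limits $\lim_n\Psi^n(x)$ that have positive probability under $\pi_0$.

**Theorem 4 (Limit of DIPO).** *Under Assumption 1, if $\sum_n\beta_n=\infty$, then the loop (1) satisfies $\pi_n\to\mu^\star_{M,T}$.*

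Given $M$ and $T$, the limit does not depend on the rewards at the modes, their initial weights, the step size or the buffer. Theorems 1 and 2 therefore count the modes that DIPO keeps.

### 5.2 The Necessary Horizon

**Theorem 5.** *There are absolute constants $c_0,c,C>0$ with the following property. Run (1) with $\beta_n=1$, with $\pi_0$ supported in $[-1,1]^p$, and with $\Psi$ mapping this cube into itself. In round $n$, use a horizon $T_n$ with $pe^{-2T_n}\le c_0$. Put $s_N=p\sum_{n<N}e^{-2T_n}$.*

*(a) As measures, $e^{-Cs_N}\Psi^N_\#\pi_0\le\pi_N\le e^{Cs_N}\Psi^N_\#\pi_0$.*

*(b) Suppose that $\Psi$ maps each of $U_+=[\frac12,\frac58]^p$ and $U_-=[\frac14,\frac38]^p$ into itself. If $\pi_0(U_+)=1-\delta$ and $\pi_0(U_-)=\delta>0$, then $\pi_N(U_+)\le e^{-cs_N}/\delta$.*

In (b), the reward can be an isotropic concave quadratic on each box, with a higher peak in $U_+$. For constant $T$ and $\delta\le\frac14$, the better mode loses its majority after $\Theta(e^{2T}\log(1/\delta)/p)$ rounds.

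Among the schedules allowed in Theorem 5, those that preserve every mode of every critic are exactly those with $\sum_ne^{-2T_n}<\infty$. In particular, $T_n=\frac12\log(n+1)+\text{const}$ is not enough.

## 6 Related Work

### 6.1 Diffusion Policies and Recursive Training

The loop and the action gradient are taken from Yang et al. (2023). Vu et al. (2026) prove matching bounds on how well a single diffusion policy with a Lipschitz drift can concentrate near optimal actions. Our obstruction needs no restriction on the drift.

Lin et al. (2024) observed that a nonzero terminal signal-to-noise ratio biases generated images. De Bortoli et al. (2021) interpret the standard sampler as the first step of iterative proportional fitting, which contains the identity in Proposition 1(a).

The closest analyses of recursive training are by Khelifa, Turner and Venkataramanan. Their first paper (2026a) bounds the accumulation of score errors and sets the initialization error aside because it is exponentially small. Their second (2026b) describes the limit produced by truncated sampling, which progressively smooths the distribution. We show that, without an external supply of data, the initialization error alone selects the limit and can make it sparse.

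### 6.2 Mixture Likelihoods

The iteration in Proposition 1 is due to Richardson (1972) and Lucy (1974), and its optimality conditions are classical (Lindsay, 1983). Our proof of Theorem 4 adapts the argument of Csiszár and Tusnády (1984) to moving actions.

The reduction of low-signal likelihood maximization to successive moment matching is developed by Katsevich and Bandeira (2023). Lemma B.2 is a version of that idea for the optimality conditions. Polyanskiy and Wu (2020) bound the number of atoms of nonparametric maximum likelihood estimators in one dimension. We know of no published counterpart of the counts in Theorems 1 and 2.

## 7 Examples

### 7.1 Convergence to Any Prescribed Deterministic Policy

Take any finite discounted MDP and any deterministic policy $u$, for instance the worst one. In state $s$, represent the actions $i$ by disjoint closed intervals in $(\frac12,1)$ with centers $a_{s,i}$, placing $u(s)$ leftmost. Playing $a$ in interval $i$ gives the transition of action $i$ and the reward $r(s,i)-(a-a_{s,i})^2$.

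On that interval, the exact critic of any policy has gradient $-2(a-a_{s,i})$. So (W) holds in each state if $0<\eta\le\frac12$ and $\pi_0$ is supported in the intervals. A Gaussian integral gives

$$
\log D_{\delta_b}(a)=\frac{\alpha^2}{2\sigma^4}\big[(a-b)^2-\sigma^2(a^2-b^2)\big].
$$

This is negative for $\frac12<b<a<1$ whenever $\sigma^2\ge\frac13$.

Now apply Proposition 1(b) and Theorem 4, with every state updated in every round. For **every finite $T\ge\frac14$**, DIPO converges to $u$, provided $\pi_0$ gives positive mass to the intervals of $u$.

### 7.2 Symmetric Modes and Short Horizons

Genericity is needed in Theorem 1. For $M=\{\pm\frac12\}^p$, symmetry and uniqueness make $\mu^\star_{M,T}$ uniform, so all $2^p$ modes survive.

A large horizon is also needed. For weights $w_i$ on points $a_i$, the functional $F$ equals a constant plus

$$
-\mathbb E_\gamma\log\sum_iw_i\exp\Big(-\frac{|y-\alpha a_i|^2-\min_j|y-\alpha a_j|^2}{2\sigma^2}\Big).
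$$

Let $V_i$ be the Voronoi cells of $M$. As $T\to0$, this expression tends to $-\sum_i\gamma(V_i)\log w_i$ for fixed positive weights. Fatou's lemma gives the matching lower bound along any convergent sequence of weights. Hence the minimizing weights tend to $\gamma(V_i)>0$. Every mode survives at a sufficiently short horizon, so a longer horizon can reduce the number kept.

## 8 Conclusion

For generic modes in the cube and a large fixed horizon, repeated refitting can sustain at most $p(p+3)/2$ modes, and this is sharp. Uniformly random modes are already lost at the scale $p^{3/2}$.

These results concern an idealized loop with compactly supported policies. The loss takes at least order $e^{2T}/p$ rounds, and it disappears when the terminal signal-to-noise ratio is exactly zero. We make no claim about the experiments of Yang et al., which use a cosine schedule and learned scores.

## Appendix A. Notation and Standard Facts

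We write $\|\cdot\|_q$ for the $L^q(\gamma)$ norm and $\mu(h)=\int h\,d\mu$. Matrices carry the Frobenius inner product and norm $|\cdot|_F$, and $\|\cdot\|$ is their operator norm. Let $h_{\mathbf n}$ be the orthonormal Hermite polynomials, and put $Z_j(a,y)=\sum_{|\mathbf n|=j}h_{\mathbf n}(a)h_{\mathbf n}(y)$. In particular,

$$
Z_1(a,y)=\langle a,y\rangle,\qquad Z_2(a,y)=\tfrac12\langle aa^\top-I,\,yy^\top-I\rangle .
$$

We use the following facts.

1. **Mehler's formula and hypercontractivity** (Janson, 1997). We have $K_a=\sum_{j\ge0}\alpha^jZ_j(a,\cdot)$. For $P\in\mathcal P_j$, we have $\|P\|_8\le7^{j/2}\|P\|_2$ and $\|P\|_8\le C_j\|P\|_1$.
2. **Matrix sums** (Tropp, 2016). For independent positive semidefinite matrices $Y_i$ of order at most $d$, where $d\ge2$,
$$\Big(\mathbb E\Big\|\sum Y_i\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EY_i\Big\|^{1/2}+C\big(\log d\cdot\mathbb E\max_i\|Y_i\|\big)^{1/2}.$$
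3. **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For i.i.d. vectors $\xi_i$,
$$\mathbb E\sup_{|\theta|\le1}\Big|\frac1m\sum_{i\le m}|\langle\theta,\xi_i\rangle|-\mathbb E|\langle\theta,\xi_1\rangle|\Big|\le4\sqrt{\mathbb E|\xi_1|^2/m}.$$
4. **Convex hulls** (Wendel, 1962). For $m$ i.i.d. points in $\mathbb R^p$ with a symmetric density, the convex hull misses the origin with probability $2^{1-m}\sum_{j<p}\binom{m-1}{j}$.
5. **Log-concave densities** (Lovász and Vempala, 2007). A log-concave density on $\mathbb R$ with variance 1 is bounded by 1.

## Appendix B. Auxiliary Results

**Lemma B.1.** *Fix $T>0$ and a ball. On this ball, the functions $D_\mu$ are uniformly Lipschitz and uniformly bounded above and away from zero. The map $R_T$ is continuous, and $F$ is Lipschitz for $W_1$.*

*Proof.* For $a,a'$ in the ball, $|\log(K_a/K_{a'})(y)|\le C(1+|y|)|a-a'|$. Thus $K_a/f_\mu$, its reciprocal and its gradient in $a$ are bounded by $e^{C'(1+|y|)}$. This gives the claims about $D_\mu$. Dominated convergence gives joint continuity of $D_\mu(a)$ in $(\mu,a)$, and hence continuity of $\mu\mapsto D_\mu\mu$, which is $R_T$ by the identity proved next. Finally, $-\log t\ge1-t$ gives

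$$
F(\mu')-F(\mu)\ge\int D_\mu\,d(\mu-\mu')\ge-C\,W_1(\mu,\mu').
$$

Exchange $\mu$ and $\mu'$. ∎

*Proof of Proposition 1.* The exact reverse process started at $y$ outputs the conditional law of $\bar a_0$ given $\bar a_T=y$. This law is $K_a(y)\mu(da)/f_\mu(y)$. Averaging over $y\sim\gamma$ gives $R_T\mu=D_\mu\mu$. By Jensen's inequality,

$$
F(\mu)-F(R_T\mu)=\mathbb E_\gamma\log\int D_\mu(a)\frac{K_a}{f_\mu}\,\mu(da)\ge\int D_\mu\log D_\mu\,d\mu .
$$

This proves (a).

The functions $K_a$, $a\in M$, are linearly independent, so $F$ is strictly convex on the simplex. Its derivative from $\mu$ toward $\delta_a$ is $1-D_\mu(a)$. Since $\mu(D_\mu)=1$, part (b) follows.

A policy is fixed exactly when $D_\mu=1$ on its support. Together with (b), this gives (c). ∎

**Lemma B.2.** *Consider actions and policies in the centered ball of radius $\Lambda\ge\sqrt p$. Suppose that $\varepsilon:=8\Lambda\alpha\le\frac12$.*

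*(a) $|D_\mu-1|\le C\varepsilon^2$.*

*(b) Suppose that $F(\mu)\le F(\mu')$ for a policy $\mu'$ that agrees with $\gamma$ on $\mathcal P_k$. Then*

$$
\sum_{\mathbf n\ne0}\alpha^{2|\mathbf n|}\mu(h_{\mathbf n})^2\le C_k\varepsilon^{2k+2}, \tag{2}
$$

*and, for a number $c_\mu$ independent of $a$,*

$$
1-D_\mu(a)=\sum_{1\le|\mathbf n|\le k+1}\alpha^{2|\mathbf n|}\mu(h_{\mathbf n})h_{\mathbf n}(a)-c_\mu+O_k(\varepsilon^{2k+3}). \tag{3}
$$

*The constants do not depend on $p$ or $\Lambda$. For $k=0$, part (b) applies to every $\mu$.*

*Proof.* Mehler's formula on the diagonal, with $u=1/(4\Lambda^2)$, gives

$$
\sum_ju^jZ_j(a,a)=(1-u^2)^{-p/2}e^{u|a|^2/(1+u)}\le2 .
$$

For $j\ge1$, it follows that $\|Z_j(a,\cdot)\|_2\le(3\Lambda)^j$. By hypercontractivity,

$$
\|\alpha^jZ_j(a,\cdot)\|_8\le\varepsilon^j. \tag{4}
$$

With $v=1-4\alpha^2/\sigma^2$, a Gaussian integral gives

$$
\mathbb E_\gamma K_a^{-4}=\sigma^{4p}v^{-p/2}\exp\Big(\frac{2\alpha^2|a|^2}{\sigma^2}+\frac{8\alpha^2|a|^2}{\sigma^4v}\Big)\le C .
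$$

By convexity, $\|1/f_\mu\|_4\le C$.

Write $f=f_\mu=1+g$. The identity $1-1/f=g-g^2/f$ yields

$$
1-D_\mu(a)=\mathbb E_\gamma[(K_a-1)g]-\mathbb E_\gamma[g^2/f]-\mathbb E_\gamma[(K_a-1)g^2/f]. \tag{5}
$$

By (4), both $\|K_a-1\|_8$ and $\|g\|_8$ are at most $2\varepsilon$. Hölder's inequality proves (a).

For (b), the function $g'=f_{\mu'}-1$ has no Hermite terms of degree at most $k$. So $\|g'\|_8\le2\varepsilon^{k+1}$. Using $-\log t\le1/t-1$, we get

$$
F(\mu)\le F(\mu')\le\mathbb E_\gamma[g'^2/f_{\mu'}]\le C\varepsilon^{2k+2}.
$$

Pinsker's inequality gives $\|g\|_1\le C\varepsilon^{k+1}$. By (4), the part of $g$ of degree above $k$ has $L^8$ norm at most $2\varepsilon^{k+1}$. Applying Fact 1 to the remaining part gives $\|g\|_8\le C_k\varepsilon^{k+1}$. This proves (2), whose left side is $\|g\|_2^2$.

The last term of (5) is now $O_k(\varepsilon^{2k+3})$, and the middle term does not depend on $a$. The first term is $\sum_{\mathbf n\neq0}\alpha^{2|\mathbf n|}\mu(h_{\mathbf n})h_{\mathbf n}(a)$. By (4), degrees above $k+1$ contribute at most $2\varepsilon^{2k+4}$ to it. This proves (3). ∎

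For $k=1$, put $\bar a=\int a\,d\mu$ and $\Sigma=\int aa^\top d\mu$. The lemma then gives $|\bar a|\le C\Lambda^2\alpha$ and

$$
\frac{2(1-D_\mu(a))}{\alpha^4}=\frac{2\langle a,\bar a\rangle}{\alpha^2}+\langle aa^\top-I,\Sigma-I\rangle+\text{const}+O(\Lambda^5\alpha). \tag{6}
$$

## Appendix C. Proof of Theorem 1

**Generic sets.** Point evaluations span the dual of $\mathcal P_k$. Hence each independence condition fails only on a proper algebraic set of configurations. For $k\ge2m$, the conditions hold for any $m$ distinct points, by interpolation and by using $\prod_{b\in M}|a-b|^2$. Only finitely many conditions remain, so generic configurations form an open set of full measure.

**The two bounds.** Suppose a bound fails along a sequence $T\to\infty$. Pass to a subsequence on which $\mu^\star_{M,T}$ has a constant support $S$ and converges to some $\mu_\infty$. Lemma B.2(b) applies with $k=k(M)$.

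By (2), $\mu_\infty$ agrees with $\gamma$ on $\mathcal P_k$. Thus $\gamma$ is a linear combination of the evaluations at $S$. Genericity forces $|S|\ge N_k$.

Since $k$ is maximal, $\mu_\infty(h_{\mathbf n})\ne0$ for some $|\mathbf n|=k+1$. So the polynomial on the right of (3) has a Hermite coefficient of size at least $c\alpha^{2k+2}$. On $S$ this polynomial is $O(\alpha^{2k+3})$, because $D_\mu=1$ there.

Divide the polynomial by the norm of its coefficient vector and pass to a limit. We obtain a nonzero element of $\mathcal P_{k+1}$ that vanishes on $S$. Genericity forces $|S|<N_{k+1}$. Both bounds hold, which is a contradiction.

In the open cube, every policy has $\Sigma_{11}<1$. Hence $k\le1$ and $|S|\le N_2-1=p(p+3)/2$.

**Sharpness.** Put $d=p(p+3)/2$. We first construct $d$ points on the sphere of radius $\frac12$.

Let $V$ be the restriction of $\mathcal P_2$ to this sphere. It has dimension $d$. Let $\ell\in V^*$ be integration against the uniform probability measure. We claim that $\ell$ is a strictly positive combination of $d$ linearly independent evaluations. For $p=1$, take the points $\pm\frac12$.

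For $p\ge2$, the functional $\ell$ is positive on every nonzero nonnegative element of $V$. It therefore lies in the interior of the cone generated by finitely many evaluations. No nonzero element of $V$ vanishes on an open part of the sphere. So we may perturb these points until any $d$ functionals chosen from their evaluations and $\ell$ are independent. Carathéodory's theorem for cones now proves the claim.

Call the resulting weights $w^\circ$. Add $m-d$ points strictly inside the sphere, and consider

$$
\text{minimize }|\Sigma-I|_F\ \text{ over policies on }M\text{ with mean zero}. \tag{7}
$$

We have $|\Sigma-I|_F^2\ge(p-\operatorname{tr}\Sigma)^2/p\ge(p-\frac14)^2/p$. Equality requires support on the sphere and $\Sigma=I/(4p)$. Thus $w^\circ$ is the unique solution of (7).

The $d$ points affinely span $\mathbb R^p$ and have positive weights. Hence every nearby configuration has mean-zero weights close to $w^\circ$. By compactness and uniqueness, all solutions of (7) for sufficiently close configurations are close to $w^\circ$. In particular, they charge these $d$ points.

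Fix such a configuration that is also generic. Let $\mu'$ be any mean-zero policy on it, with second moment $\Sigma'$. Integrate (6), for $\mu=\mu^\star_{M,T}$, against $\mu'-\mu$. The left side is nonnegative by Proposition 1(b), so

$$
\langle\Sigma'-\Sigma,\Sigma-I\rangle\ge2|\bar a|^2/\alpha^2-O(\alpha)\ge-O(\alpha).
$$

Also $\bar a\to0$. Hence every limit point of $\mu^\star_{M,T}$ solves (7), and at least $d$ modes survive for all large $T$. The upper bound gives equality. ∎

## Appendix D. Proof of Theorem 2

Asymptotic statements about random quantities in this appendix hold in probability. Let $a_1,\dots,a_m$ be the modes, and define

$$
X_i=a_ia_i^\top-\tfrac13I,\qquad\Gamma_{ij}=\langle X_i,X_j\rangle,\qquad z_i=\frac{\operatorname{tr}X_i}{\sqrt{4p/45}},\qquad b_i=(1,\sqrt3\,a_i).
$$

The $z_i$ are i.i.d., have mean 0 and variance 1, and are asymptotically normal. Also $\mathbb Eb_ib_i^\top=I$.

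**Step 1: the Gram matrix is nearly diagonal.** We show that

$$
9\Gamma/p^2=I+E\qquad\text{with}\qquad\|E\|\to0. \tag{8}
$$

The argument follows the decoupling method in Vershynin (2012). Hoeffding's inequality gives $\Gamma_{ii}=(1+o(1))p^2/9$ uniformly in $i$. Since $|\Gamma_{ij}|\le\langle a_i,a_j\rangle^2+p$, it also gives $\mathbb E\max_{i\ne j}\Gamma_{ij}^2\le Cp^2\log^2p$.

Let $\Gamma'$ be the off-diagonal part of $\Gamma$. It equals four times the average of the zero-padded blocks $\Gamma_{J\times J^c}$ over all $J\subseteq\{1,\dots,m\}$.

For a symmetric matrix $B$,

$$
\mathbb E\langle X_i,B\rangle^2=\tfrac4{45}\sum_lB_{ll}^2+\tfrac29\sum_{l\ne l'}B_{ll'}^2\le|B|_F^2 .
$$

Condition on the points in $J^c$. The rows of $\Gamma_{J\times J^c}$ are then independent, and their second-moment matrices are at most $\Gamma_{J^c\times J^c}$. Applying Fact 2 to their outer products gives

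$$
\mathbb E\|\Gamma'\|\le4\sqrt{m\,\mathbb E\|\Gamma\|}+C\sqrt m\,p\log^{3/2}p .
$$

Since $\|\Gamma\|\le\|\Gamma'\|+2p^2$, we get $\mathbb E\|\Gamma'\|\le C(m+\sqrt m\,p\log^{3/2}p)=o(p^2)$. This proves (8).

**Step 2: rescaled optimality conditions.** On $\mathbb R^m$, use the inner product $(u,v)=\frac1m\sum_iu_iv_i$ and its norm $\|\cdot\|_m$. For $\mu=\mu^\star_{M,T}$, set

$$
x_i=m\,\mu(\{a_i\}),\qquad s_i=\frac{18m}{p^2\alpha^4}\big(1-D_\mu(a_i)\big).
$$

By Proposition 1(b), we have $x,s\ge0$ and $x_is_i=0$.

By Fact 4, the origin lies in the convex hull of $M$ with probability tending to one. So (6) applies with $\Lambda=\sqrt p$. In that formula,

$$
\langle a_ia_i^\top-I,\Sigma-I\rangle=\tfrac1m(\Gamma x)_i-\tfrac23\operatorname{tr}X_i+\text{const}.
$$

Multiply (6) by $9m/p^2$. The remainder becomes $O(p^2\alpha)=o(1)$, because $\alpha\le p^{-3}$. With $\kappa=4\zeta/\sqrt5$, we obtain

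$$
s=(I+E)x-\kappa(z+\tau\mathbf 1)+y+e,\qquad y_i=\langle\theta,b_i\rangle,\qquad\|e\|_m=o(1),
$$

for some random $\theta\in\mathbb R^{p+1}$.

Define $x_i^\circ=\kappa(z_i+\tau)_+$ and $s_i^\circ=\kappa(z_i+\tau)_-$, using positive and negative parts. Then

$$
s-s^\circ=r+y,\qquad r:=x-x^\circ+Ex+e. \tag{9}
$$

For a standard normal $Z$, we have $\mathbb E(Z+\tau)_+=\tau\Phi(\tau)+\varphi(\tau)$, which increases strictly from 0 to $\infty$. So $\tau$ is well defined and $\mathbb Ex_i^\circ\to1$. Also $\mathbb E(x_i^\circ)^2=O(1)$.

**Step 3: three estimates on $y$.** We claim that, uniformly in $\theta$,

$$
|(y,x-x^\circ)|\le o(1)|\theta|,\qquad\|y\|_m\le O(1)|\theta|,\qquad(x^\circ,|y|)\ge c|\theta|, \tag{10}
$$

where $c>0$ depends only on $\zeta$.

First, $\frac1m\sum x_ib_i=(1,\sqrt3\,\bar a)$ and $|\bar a|\le Cp\alpha\to0$. By symmetry, $\mathbb Ex_i^\circ a_i=0$. A variance computation shows that $\frac1m\sum x_i^\circ b_i$ is within $o(1)+O(\sqrt{p/m})$ of $(1,0)$. This proves the first estimate.

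The second estimate is Fact 2 applied to the matrices $b_ib_i^\top/m$.

For the third, take a unit vector $\theta=(\theta_0,\theta')$ and $0<u\le\frac18$. Then

$$
\mathbb P(|\langle\theta,b_i\rangle|\le u)\le2u^{2/3}.
$$

This follows from Fact 5 if $|\theta'|\ge u^{1/3}$, and from Chebyshev's inequality otherwise. The probability $\mathbb P(x_i^\circ\ge1)$ has a positive limit. Choosing $u$ small therefore gives $\mathbb Ex_i^\circ|\langle\theta,b_i\rangle|\ge2c$. Fact 3 with $\xi_i=x_i^\circ b_i$ completes the proof of (10).

**Step 4: stability.** Put $h=\|x-x^\circ\|_m$. By (8),

$$
\|Ex+e\|_m\le o(1)(1+h),\qquad\|r\|_m\le h+o(1)(1+h).
$$

Wherever $x_i^\circ>0$, we have $s_i-s_i^\circ\ge0$, so $(y_i)_-\le|r_i|$ by (9). Also $(x,s-s^\circ)\le0$, so $(x,y)\le\|x\|_m\|r\|_m$. Together with (10), these give

$$
c|\theta|\le(x^\circ,y)+2(x^\circ,y_-)\le(\|x\|_m+2\|x^\circ\|_m)\|r\|_m+o(1)|\theta| .
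$$

Hence

$$
|\theta|\le O(1)(1+h)\|r\|_m. \tag{11}
$$

Complementarity gives $(s-s^\circ,x-x^\circ)\le0$. By (9), (10) and (11),

$$
h^2\le h\|Ex+e\|_m+o(1)|\theta|\le o(1)(1+h)^2 .
$$

Thus $h\to0$. It follows that $\|r\|_m\to0$, then $\theta\to0$, and finally $\|s-s^\circ\|_m\to0$.

Fix $u>0$. All but $o(m)$ indices with $z_i+\tau>u$ have $x_i>0$. All but $o(m)$ indices with $z_i+\tau<-u$ have $s_i>0$, and hence $x_i=0$. The empirical law of the $z_i$ converges to the standard normal law. Letting $u\to0$ proves the theorem. ∎

## Appendix E. Proofs of Theorems 3, 4 and 5

### E.1 Proof of Theorem 3

Every limit point of $\mu_n$ is supported in $M$, and $W_1(\mu_{n+1},R_T\mu_n)\to0$. By Proposition 1(c), only finitely many fixed points are supported in $M$.

Suppose that $F(\mu_n)$ does not converge. Choose $c$ strictly between its lower and upper limits, and different from the values of $F$ at these fixed points. There are infinitely many $n$ with $F(\mu_n)\le c<F(\mu_{n+1})$. A limit point $\mu$ along these indices satisfies $F(\mu)\le c\le F(R_T\mu)$. By Proposition 1(a), $\mu$ is a fixed point of value $c$. This is a contradiction.

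So $F(\mu_n)$ converges. Every limit point then satisfies $F(R_T\mu)=F(\mu)$ and is fixed. It follows that $W_1(\mu_{n+1},\mu_n)\to0$. As there are finitely many limit points, $\mu_n$ converges, and $\pi_n$ has the same limit.

For the count, apply Theorem 1 to each nonempty subset of $M$. ∎

### E.2 Proof of Theorem 4

Write $x_n=\Psi^n(x)$. Case (D) needs the following volume estimate, of a kind familiar from Bowen and Ruelle (1975).

**Lemma E.1.** *In case (D), $x_n$ converges to a local maximizer $x_\infty$ for $\pi_0$-almost every $x$. Moreover, $\int|x_n-x_\infty|\,d\pi_0\le Ce^{-\lambda n}$, where $\lambda>0$ depends only on $Q$, $\eta$ and $\mathcal A$.*

*Proof.* There are finitely many critical points in $\mathcal A$. Let $c>0$ be the smallest modulus of an eigenvalue of $\eta\nabla^2Q$ at these points. Choose disjoint open balls around them on which $D\Psi$ is within $c/4$ of its value at the center. Make them so small that an orbit cannot pass from one ball to another in one step. On the ball of a maximizer, $\Psi$ contracts toward the center.

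At any other critical point, let $P_+$ and $P_-$ project onto the eigenspaces of $D\Psi$ with eigenvalues above and below 1. Let $v$ be the difference of two points in its ball, and let $v'$ be the difference of their images. If $|P_+v|\ge|P_-v|$, then

$$
|P_+v'|\ge(1+c/2)|P_+v|,\qquad|P_-v'|\le|P_+v| .
$$

Consider the set of points that stay in this ball for $l$ steps. Its slices parallel to the range of $P_+$ have diameter at most $Ce^{-c'l}$. By Fubini's theorem, its volume is at most $Ce^{-c'l}$.

Since $Q(\Psi(x))\ge Q(x)+\frac34\eta|\nabla Q(x)|^2$, every orbit spends at most a fixed number $B$ of steps outside the balls.

Suppose an orbit has not entered a maximizer's ball by time $n$. Fix an integer $J\ge2$ and let $l=\lfloor n/J^{B+1}\rfloor$. During at least one of the $B+1$ time intervals $[lJ^j,lJ^{j+1})$, $0\le j\le B$, the orbit stays in the ball of a single non-maximizer.

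The map $\Psi$ is a diffeomorphism with Jacobian determinant at least $2^{-p}$. So this event has probability at most

$$
C\sum_{j=0}^B2^{\,plJ^j}e^{-c'(J-1)lJ^j}\le C'e^{-l}
$$

when $J$ is large enough. The lemma follows by separating the orbits that enter a maximizer's ball by time $n/2$ from those that do not. ∎

Now write $D_n=D_{\mu_n}$, and define

$$
\omega_0=1,\qquad\omega_{n+1}(x)=\omega_n(x)\big(1-\beta_n+\beta_nD_n(x_{n+1})\big).
$$

Under the probability measure $\omega_n\pi_0$, the points $x_n$ and $x_{n+1}$ have laws $\rho_n$ and $\mu_n$. Put

$$
e_n=\int\big(|x_n-x_\infty|+|x_{n+1}-x_\infty|\big)\,\omega_n\,d\pi_0 .
$$

Then $\sum_ne_n<\infty$. In case (W) this is immediate. In case (D), Lemma B.2(a) gives $\omega_n\le e^{C\varepsilon^2n}$, and we take $T$ so large that $C\varepsilon^2<\lambda$.

By convexity and Proposition 1(a), $F(\rho_{n+1})\le F(\mu_n)$. Lemma B.1 then gives $F(\mu_{n+1})\le F(\mu_n)+Ce_{n+1}$. Hence $F(\mu_n)$ converges to some $F_\infty$.

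Write $\mu^\star=\mu^\star_{M,T}=\sum_iw_i\delta_{a_i}$ with all $w_i>0$. By Proposition 1(b), each $K_{a_i}/f_{\mu^\star}$ is a probability density with respect to $\gamma$. Jensen's inequality gives

$$
\sum_iw_i\log D_n(a_i)\ge\sum_iw_i\,\mathbb E_\gamma\Big[\frac{K_{a_i}}{f_{\mu^\star}}\log\frac{f_{\mu^\star}}{f_{\mu_n}}\Big]=F(\mu_n)-F(\mu^\star). \tag{12}
$$

For each $i$, choose a set $B_i$ of positive $\pi_0$-measure on which $|x_n-a_i|\le C\theta^n$ uniformly, for some $\theta<1$. In case (D), take the points that enter the ball of $a_i$ by a large fixed time. Let $v_{n,i}=\int_{B_i}\omega_n\,d\pi_0\le1$.

Concavity of the logarithm and Lemma B.1 give

$$
\log v_{n+1,i}-\log v_{n,i}\ge\beta_n\log D_n(a_i)-C\theta^n .
$$

Multiply by $w_i$, sum over $i$ and $n$, and use (12). The partial sums of $\sum_n\beta_n(F(\mu_n)-F(\mu^\star))$ are then bounded above. Since $\sum_n\beta_n=\infty$, we get $F_\infty\le F(\mu^\star)$.

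Every limit point of $\mu_n$ is supported in $M$, because $e_n\to0$. By uniqueness of the minimizer, it equals $\mu^\star$. Finally, $\pi_{n+1}=R_T\mu_n\to R_T\mu^\star=\mu^\star$. ∎

### E.3 Proof of Theorem 5

Apply Lemma B.2 with $\Lambda=\sqrt p$ and $\alpha_n=e^{-T_n}$. For small $c_0$, it gives $|\log D_n|\le Cp\alpha_n^2$ on the cube. Hence $|\log\omega_N|\le Cs_N$, which proves (a).

For (b), each $\mu_n$ is supported in $U_+\cup U_-$. Every coordinate of its mean $\bar a$ is therefore at least $\frac14$. For $a\in U_-$ and $a'\in U_+$, equation (3) with $k=0$ gives

$$
D_n(a)-D_n(a')=\alpha_n^2\langle a'-a,\bar a\rangle+O\big((p\alpha_n^2)^{3/2}\big)\ge\frac{p\alpha_n^2}{64}
$$

when $c_0$ is small. Since $D_n\le2$, round $n$ multiplies the odds $\pi_n(U_+)/\pi_n(U_-)$ by at most $e^{-cp\alpha_n^2}$. The initial odds are less than $1/\delta$, which proves (b). ∎
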